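# Penalty Continuation for the Full-Step Generalized Newton Method on Absolute-Value Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the choice of penalty parameters alone can make the full-step generalized Newton method solve absolute-value linear complementarity problems whose matrix has a symmetric part with eigenvalues above 1. For the piecewise linear penalty, slow continuation from a solved first equation almost always works. If the right-hand side has independent bounded components with bounded densities, the growth factor $\mu$ leads to failure with probability $O((\mu-1)^2)$, and the exponent is sharp. Our main result is that no choice of parameters is efficient in the worst case. We construct banded symmetric matrices of order $n=9m+1$ with uniformly bounded condition numbers, and open sets of right-hand sides, for which the method needs more than $2^m$ steps. This holds for every sequence of nonnegative penalty parameters with a moderate first term, monotone or not. For almost every right-hand side, some sequence needs at most $2^n+1$ steps. For each lower-order power penalty, we give a problem of order two on which stagewise continuation from a moderate parameter always fails.

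## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The absolute-value linear complementarity problem of Noor et al. [2] asks for $x$ with

$$x\le0,\qquad Ax-|x|-b\le0,\qquad x^T(Ax-|x|-b)=0.\tag{1}$$

Following the power penalty approach of [3], Li, Han, and Yang [1] replace (1) by

$$Ax-|x|+\lambda[x]_+^{1/\ell}=b,\qquad \ell\ge1.\tag{2}$$

Their algorithm applies generalized Newton steps to (2) without a line search. It then multiplies $\lambda$ by a factor $\mu>1$ and restarts from the point just found. Throughout we use their assumption

**(A1)** $x^TAx\ge\gamma\|x\|^2$ for all $x$, with $\gamma>1$.

We impose no sign conditions on the entries of $A$. For $\ell=1$, the value used in the experiments of [1], equation (2) becomes

$$Mx+(\lambda-2)[x]_+=b,\qquad M=A+I.\tag{3}$$

When $A$ is symmetric, (3) is the quadratic penalty, or Moreau–Yosida, equation of a bound-constrained quadratic program. The algorithm is then a semismooth Newton path-following method of the kind studied by Hintermüller and Kunisch [4].

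Full Newton steps are known to converge globally for M-matrices [5, 6] and under norm conditions [7]. The convergence rate theorems of [1] also assume a norm condition, which at a negative iterate forces $\lambda$ below the least singular value of $A$. Some hypothesis is necessary. The limiting iteration $\lambda=\infty$ can cycle for P-matrices [8] and for symmetric positive definite matrices [9], and Lemma 3 below shows that such a cycle persists for finite $\lambda$. A cycle at one value of $\lambda$, however, does not tell us what continuation can achieve.

Exponential lower bounds are known for particular pivoting rules [10, 11], even for strongly contractive absolute value equations [12], and for methods that visit every breakpoint of the Lasso path [13]. They do not apply here, since a Newton step may change many signs and skip any part of the path. Papadopoulos and Hintermüller [14] study mesh-dependent growth of active-set iteration counts, which in their examples is polynomial in the number of unknowns. On the positive side, polynomial bounds hold for interior and smoothed paths; see [15, 16] for recent results. We know of no earlier superpolynomial lower bound for the unsmoothed equation (3) that covers every way of choosing $\lambda$.

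This leads to our question: *can the penalty parameter alone globalize the full-step method, and how many steps does the best choice of parameters need?* We obtain three answers.

1. For $\ell=1$ and random $b$ with independent bounded components of bounded density, continuation from a solved first equation fails with probability $O((\mu-1)^2)$. This order is attained (Theorem 6 and Example 1).
2. For $\ell=1$ and a moderate first parameter, even the best sequence of parameters may need $2^{\Omega(n)}$ steps, although $A$ is symmetric, banded, and of bounded condition number (Theorem 11). For almost every $b$, $2^n+1$ steps suffice (Corollary 7).
3. For each $\ell>1$, stagewise continuation from a moderate parameter can fail on an open set of right-hand sides, whatever the later parameters are (Example 2).

Section 2 collects definitions and a three-dimensional cycling lemma. Section 3 treats slow continuation, and Section 4 proves the lower bound. Section 5 contains the two examples.

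## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $e_1$ for the first coordinate vector. The diagonal matrix $I_S$ has ones on $S$ and zeros elsewhere. The letter $C$ denotes absolute constants. Except in Example 2, we take $\ell=1$.

**Definition 1.** A set $S$ is a *pattern* of $x$ if $\{i:x_i>0\}\subseteq S\subseteq\{i:x_i\ge0\}$. A *run* of length $K$ from $x^0$ is a sequence satisfying

$$\bigl(M+(\lambda(k)-2)I_{S_k}\bigr)x^k=b,\qquad k=1,\dots,K,\tag{4}$$

where $S_k$ is a pattern of $x^{k-1}$ and the numbers $\lambda(k)\ge0$ are arbitrary. At step $k$, the variables in $S_k$ are *pinned* and the others are *free*.

Equation (4) is the Newton step for (3), and its matrix is positive definite by (A1). Runs cover every rule for updating $\lambda$ and every rule for ending an inner iteration.

At a zero component we allow either one-sided slope, whereas [1] uses a different convention. If $M^{-1}b$ has no zero component, Cramer's rule shows that a solution of (4) can have a zero component for only finitely many values of the parameter.

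**Lemma 2.** *For $\lambda\ge0$, equation (2) has a unique solution $x_\lambda$. For $\ell=1$, $x_\lambda$ tends to the unique solution $x^*$ of (1) as $\lambda\to\infty$.*

*Proof.* The left side of (2) is continuous and strongly monotone with modulus $\gamma-1$, so it is a bijection. For $\ell=1$ and $\lambda\ge2$, the modulus is at least $\gamma+1$, and hence $\|x_\lambda\|\le\|b\|/(\gamma+1)$.

The vector $b-Mx_\lambda=(\lambda-2)[x_\lambda]_+$ is therefore bounded. It is also nonnegative, and it vanishes wherever $x_\lambda$ is negative. Thus every limit point solves (1). Problem (1) is a linear complementarity problem with the positive definite matrix $M$, so its solution is unique. ∎

We use the following data from the cycling example of Curtis, Han, and Robinson [9]:

$$H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad q=\begin{pmatrix}-2\\-1\\3\end{pmatrix}.$$

The matrix $H$ is positive definite, with $\operatorname{tr}H=20$ and $\operatorname{tr}H^{-1}=26$. Its eigenvalues therefore lie in $[1/26,20]$. Call a subset of $\{1,2,3\}$ *trapped* if it is neither $\{1\}$ nor $\{2,3\}$.

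**Lemma 3.** *There are constants $\nu_*\ge20$ and $0<\eta_*\le1/300$ with the following property. Let*

$$(H+\nu I_S)w=q+se_1+r,\qquad \nu\ge\nu_*,\quad\|r\|_\infty\le\eta_*.\tag{5}$$

1. *If $s\ge3$, then $w_1>0$ and $w_3>0$. In particular, every pattern of $w$ is trapped.*
2. *If $s=0$ and $S$ is trapped, then every pattern of $w$ is trapped and $|w_1+\frac12|\ge\frac13$.*
3. *If $s=0$ and $S$ is a pattern of $w$, then $S=\{2,3\}$ and $|w_1+\frac12|\le\frac1{10}$.*

*Proof.* Write $\nu I_S=\operatorname{diag}(d_1,d_2,d_3)$ and $\Pi_i=\prod_{j\ne i}(1+d_j)$. The adjugate of $H+\nu I_S$ is

$$\begin{pmatrix}38+7d_2+9d_3+d_2d_3&-10-5d_3&20+5d_2\\-10-5d_3&3+7d_1+4d_3+d_1d_3&5d_1-5\\20+5d_2&5d_1-5&11+9d_1+4d_2+d_1d_2\end{pmatrix}.$$

Its product with $q$ has the components

$$-6+d_2-13d_3-2d_2d_3,\qquad 2+8d_1+6d_3-d_1d_3,\qquad -2+22d_1+2d_2+3d_1d_2.$$

For $\nu\ge20$, the $i$th of these has modulus at least $\Pi_i/4$. For $s\ge3$, the first and third components of the product with $q+se_1$ are at least $\Pi_1$ and $\Pi_3$. The contribution of $r$ to component $i$ is at most $68\Pi_i/300<\Pi_i/4$, so it changes none of these signs. This proves part 1.

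For $s=0$, the vector $w$ has no zero component, and its pattern is given by the following table.

| $S$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|---|---|
| pattern of $w$ | $\{2\}$ | $\{2,3\}$ | $\{1,2,3\}$ | $\{2\}$ | $\{1,2,3\}$ | $\{3\}$ | $\{2,3\}$ | $\{3\}$ |
| limit of $w_1$ | $-3$ | $0$ | $1/3$ | $-13/11$ | $0$ | $0$ | $-1/2$ | $0$ |

The limit is taken as $\nu\to\infty$ and $r\to0$. Parts 2 and 3 follow for large $\nu_*$ and small $\eta_*$. ∎

## 3. Convergence under Slow Continuation

We consider the algorithm of [1] from the moment when its first equation has been solved. For $\lambda_0=2$ that equation is linear, so one step from any point solves it.

**Algorithm 4.** Choose $\lambda_0\ge2$ and $\mu>1$, and put $\lambda_k=\mu^k\lambda_0$.

*Step 1.* Start at $x_{\lambda_0}$ with $k=0$.

*Step 2.* From $x_{\lambda_k}$, take Newton steps with parameter $\lambda_{k+1}$ until $x_{\lambda_{k+1}}$ is reached. We call this stage $k$.

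*Step 3.* Increase $k$ by one and return to Step 2.

We omit the final tolerance test, because our estimate covers all stages at once.

Put $L=\|M\|$, $\kappa=L/(\gamma+1)\ge1$, $P=M/L$, and $Q=I-P$. For $\nu=\lambda-2\ge0$, let $\theta=\nu/(L+\nu)$. The substitution $z=Lx+\nu[x]_+$ preserves signs and turns (3) into

$$F(z):=Pz+\theta Q[z]_+=b.$$

Since $z-F(z)=(LI-M)x$, strong monotonicity in $x$ gives

$$\|z-\hat z\|\le3\kappa\,\|F(z)-F(\hat z)\|.\tag{6}$$

The same bound holds for every principal subsystem. Likewise, the substitution $z=(LI+\nu I_S)x$ turns a Newton equation into $(P+\theta QI_S)z=b$, and

$$\|(P+\theta QI_S)^{-1}\|\le3\kappa.\tag{7}$$

Let $\theta_k$ correspond to $\lambda_k$, and put $h_k=\theta_{k+1}-\theta_k$. Because $L\ge2$, we have $d\theta/d\log\lambda=\lambda L/(L+\nu)^2\le1$. Hence

$$h_k\le\mu-1,\qquad\sum_kh_k\le1.\tag{8}$$

The next lemma shows that a stage can fail only if three components are small at once. Its combinatorial part is a penalized version of the convergence result in dimension two of [8], phrased through the cube orientation of [17].

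**Lemma 5.** *Suppose that no vector $(M+(\lambda_k-2)I_S)^{-1}b$, for any $k$ and $S$, has a zero component. Let $z$ correspond to $x_{\lambda_k}$. If stage $k$ is not completed in three steps, then there is a set $J$ of three indices with*

$$\|z_J\|\le(7\kappa)^3h_k\|z\|.$$

*Proof.* Let $S_0$ be the pattern of $z$. Suppose first that some set $J$ with $|J|\le2$ satisfies

$$|z_i|>6\kappa\bigl(h_k\|z\|+\|z_J\|_1\bigr)\qquad\text{for all }i\notin J.\tag{9}$$

Let $\mathcal F$ be the family of sets that agree with $S_0$ outside $J$. For $S\in\mathcal F$, the scaled Newton point $z'$ satisfies

$$(P+\theta_{k+1}QI_S)(z'-z)=Q(\theta_kI_{S_0}-\theta_{k+1}I_S)z.$$

By (7), (9), and $\|Q\|\le2$, the vectors $z'$ and $z$ have the same signs outside $J$. Thus the stage stays in $\mathcal F$.

Call an index *wrong* at $S$ if the sign of its component in the Newton point disagrees with its membership in $S$. A step toggles exactly the wrong indices. By Cramer's rule, toggling $i$ does not change the sign of component $i$. Hence $i$ is wrong at exactly one of $S$ and $S\triangle\{i\}$.

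Equation (3) with the slopes outside $J$ frozen is strongly monotone. Therefore exactly one $S^\circ\in\mathcal F$ has no wrong index, and its Newton point is $x_{\lambda_{k+1}}$. If $|J|\le1$, at most one change of pattern leads to $S^\circ$.

If $|J|=2$, write $J=\{i,j\}$ with $j$ wrong at $S^\circ\triangle J$. Then only $i$ is wrong at $S^\circ\triangle\{i\}$, so this pattern is followed by $S^\circ$. The index $j$ is wrong at both $S^\circ\triangle\{j\}$ and $S^\circ\triangle J$, so each of these is followed by $S^\circ$ or $S^\circ\triangle\{i\}$. Three steps therefore suffice.

Consequently, if three steps do not suffice, (9) fails for every $J$ with $|J|\le2$, and in particular $n\ge3$. Let $a_0=h_k\|z\|$, and let $a_1\le a_2\le a_3$ be the three smallest numbers $|z_i|$. Then $a_j\le6\kappa(a_0+\dots+a_{j-1})$ for $j=1,2,3$. It follows that $a_0+a_1+a_2+a_3\le(1+6\kappa)^3a_0$. ∎

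**Theorem 6.** *Assume (A1) and $\ell=1$. Let the components of $b$ be independent, with densities at most $\phi$, and let $\|b\|\le\beta$ almost surely. Then, with probability at least*

$$1-C\,(n\phi\beta\kappa^5)^3(\mu-1)^2,$$

*every stage of Algorithm 4 is completed in at most three Newton steps.*

*Proof.* The hypothesis of Lemma 5 holds almost surely. Fix $k$ and a set $J$ of three indices. By (6), $\|z\|\le3\kappa\beta$. It therefore suffices to estimate the probability that

$$\|z_J\|\le\rho_k:=1029\,\kappa^4\beta h_k.$$

Define $\hat z$ by $\hat z_J=0$ and $F(\hat z)_{J^c}=b_{J^c}$. This vector depends only on $b_{J^c}$. The vectors $z_{J^c}$ and $\hat z_{J^c}$ solve the same principal subsystem, with right-hand sides that differ by $P_{J^cJ}(z_J-\theta_k[z_J]_+)$. That difference has norm at most $\|z_J\|$, so (6) gives $\|z-\hat z\|\le4\kappa\|z_J\|$.

The map $F$ is 3-Lipschitz. Hence $\|z_J\|\le\rho_k$ implies

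$$\|b_J-F(\hat z)_J\|\le12\kappa\rho_k.$$

Conditionally on $b_{J^c}$, this event has probability at most $(24\kappa\rho_k\phi)^3$. We sum over $J$ and $k$ and use $\sum_kh_k^3\le(\mu-1)^2$, which follows from (8). ∎

**Corollary 7.** *Assume (A1) and $\ell=1$. For almost every $b$, every $x^0$, and every $\varepsilon>0$, there is a run of length $K\le2^n+1$, with nondecreasing parameters and $\lambda(1)=2$, such that $x^K=x_{\lambda(K)}$ and $\|x^K-x^*\|\le\varepsilon$.*

*Proof.* Apply Theorem 6 with $\lambda_0=2$ and $b$ uniform on a cube, and let $\mu\to1$. For almost every $b$, some $\mu$ completes all stages. Lemma 2 then gives a run with the required last iterate.

If $S_k=S_{k'}$ with $2\le k<k'$, delete steps $k,\dots,k'-1$. The result is a run with the same last step. After all such deletions, the sets $S_2,\dots,S_K$ are distinct. ∎

## 4. An Exponential Lower Bound for All Penalty Sequences

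Our construction has two ingredients. The first is repeated folding of a scalar signal, which produces exponentially many oscillations. This idea is familiar from the Klee–Minty cube [18] and from Telgarsky's work on deep networks [19]. The second prevents a run from skipping the oscillations. A step that jumps too far across a fold raises an alarm, and the alarm sends a copy of the system in Lemma 3 into its cycle.

### 4.1. Construction of the Problem

Fix $m\ge1$, and put $n=9m+1$, $\delta=1/100$, and $\eta=\eta_*/2500$. The unknown vector $\xi$ consists of a scalar $t$ followed by $m$ *levels*

$$\xi_j=(v_{j1},v_{j2},p_{j1},p_{j2},p_{j3},p_{j4},w_j),\qquad w_j\in\mathbb R^3.$$

We call the $p_{ja}$ *detectors*. Define the affine expressions

$$\begin{aligned}
&u_1=2-4t,&&u_{j+1}=-2-4v_{j1}+8v_{j2},\\
&y_{j1}=-u_j-1,&&y_{j2}=-u_j,\\
&g_{ja}=v_{ja},&&g_{j,a+2}=v_{ja}-y_{ja}\qquad(a=1,2).
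\end{aligned}$$

Consider the linear system

$$\begin{aligned}
\Lambda t&=\Lambda,\\
v_{ja}&=y_{ja}&&(a=1,2),\\
p_{ja}&=g_{ja}-\delta&&(a=1,\dots,4),\\
Hw_j&=q+\frac3\delta\sum_{a=1}^4(p_{ja}-g_{ja}+\delta)\,e_1.
\end{aligned}\tag{10}$$

Write it as $(B+N)\xi=c$. Here $B$ is block diagonal, with blocks $\Lambda$, $1$, and $H$, and $N$ is strictly block lower triangular. The entries of $N$ are bounded independently of $m$ and $\Lambda$. They connect only variables in the same or consecutive levels, where $t$ counts as level $0$.

Number the diagonal blocks $0,\dots,7m$. For a small $\tau>0$, let $E$ be the diagonal matrix equal to $\tau^i$ on block $i$. Put $G=ENE^{-1}$ and

$$A=200\,(B+G+G^T)-I,\qquad \mathcal B=\{200\,E(c+e):\|e\|_\infty<\tau\}.\tag{11}$$

The matrix $A$ is symmetric and has bandwidth at most 17.

For $b\in\mathcal B$, substitute $x=E\xi$, and in this section write $\nu=(\lambda-2)/200\ge-1/100$. A Newton step becomes

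$$(B+N+\nu I_S)\xi=c+r,\qquad r=e-E^{-2}N^TE^2\xi.\tag{12}$$

Thus each equation of (10) acquires an error term on its right side. If its variable is pinned, it also acquires $\nu$ times that variable on its left side. Let $r_j$ denote the part of $r$ in level $j$.

Given a threshold $\bar\nu$, call a step *stiff* if $t$ is pinned and $\nu\ge\bar\nu$.

**Lemma 8.** *There are a rational $\tau\in(0,\delta/4]$ and an integer $\bar\nu\ge\nu_*$, independent of $m$, such that for $\Lambda=100\bar\nu$ the eigenvalues of $A$ lie in $[5,200(\Lambda+1)]$ and every step (12) has the following properties.*

1. *We have $0<t\le1.01$. If the step is not stiff, then $t\ge0.98$.*
2. *If $|u_j|\le10$, then $\|r_j\|_\infty\le\eta$. If the step is also stiff, every pinned variable of level $j$ has modulus at most $\eta$.*

*Proof.* The eigenvalues of $B$ lie in $[1/26,\Lambda]$, and $\|G\|\le C\tau$. This gives the spectral bounds for small $\tau$.

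The matrix $E^{-2}N^TE^2$ is upper triangular, and its entries are at most $C\tau^2$ in modulus. With $\xi_{m+1}=0$, we obtain

$$\|r_j\|_\infty\le C\tau\bigl(1+\|\xi_j\|_\infty+\|\xi_{j+1}\|_\infty\bigr).\tag{13}$$

The equations of level $j\ge1$ have the form

$$(T+D_j)\xi_j=c'+u_jc''+r_j.\tag{14}$$

Here $c'$, $c''$, and the $9\times9$ matrix $T$ are fixed, and $D_j$ is diagonal with entries at least $-1/100$. The matrix $T$ is block lower triangular with diagonal blocks $1$ and $H$. Hence $(T+D_j)^{-1}$ is uniformly bounded, and for an absolute constant $C_0$,

$$\|\xi_j\|_\infty\le C_0(1+|u_j|)+C_0\tau\bigl(\|\xi_j\|_\infty+\|\xi_{j+1}\|_\infty\bigr).$$

We also have $1+|u_{j+1}|\le3+12\|\xi_j\|_\infty$. If $12C_0\tau\le1$ and $C_0\tau(1+48C_0)\le1/2$, downward induction on $j$ gives

$$\|\xi_j\|_\infty\le4C_0(1+|u_j|).\tag{15}$$

When $|u_j|\le10$, inequality (15) bounds both $\xi_j$ and $\xi_{j+1}$ by an absolute constant. Then (13) gives $\|r_j\|_\infty\le\eta$ for small $\tau$. Equation (14) gives $\|D_j\xi_j\|_\infty\le C$, which proves part 2 for large $\bar\nu$.

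Finally, $(\Lambda+d)t=\Lambda+r_0$ with $d\in\{0,\nu\}$. By (13) and (15), $|r_0|\le(1+|t|)/10$ for small $\tau$. Since $\Lambda\ge2000$ and $d\ge-1/100$, we get $|t|\le1.01$, $|r_0|<1$, and $t>0$. At a step that is not stiff, $d<\bar\nu$, so $t\ge(\Lambda-1)/(1.01\Lambda)\ge0.98$. ∎

We fix these constants from now on.

### 4.2. Behavior of One Level

Level $j$ is *regular* at a step if the step is stiff and $|u_j|\le10$. It has an *alarm* if some $p_{ja}$ is positive. Superscripts denote step numbers. Define

$$f(u)=-2+4[u+1]_+-8[u]_+=\begin{cases}-2,&u\le-1,\\2-4|u|,&u\ge-1.\end{cases}$$

**Lemma 9.** *The following statements hold along any run with $b\in\mathcal B$.*

1. *If level $j$ is regular and has no alarm, then $g_{ja}\le\delta+\eta$ for all $a$, and $|u_{j+1}-f(u_j)|\le1/4$.*
2. *At a stiff step, level $j$ is regular if none of the levels $1,\dots,j-1$ has an alarm.*
3. *Let level $j$ be regular at steps $k-1$ and $k$. Then $g_{ja}^{k-1}>\eta$ implies $|g_{ja}^k|\le\eta$. Moreover, $w_j^k$ satisfies (5), with $s$ equal to three times the number of detectors of this level pinned at step $k$.*

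*Proof.* We drop the subscript $j$ from the variables of the level. At a regular level,

$$|(1+d)v_a-y_a|\le\eta,\qquad |(1+d)p_a-g_a+\delta|\le\eta,\tag{16}$$

where $d=\nu$ if the variable in question is pinned and $d=0$ otherwise.

*Part 1.* If $p_a\le0$, then (16) gives $g_a\le\delta+\eta$. By the definition of $g$, this means $v_a\le\min(y_a,0)+\delta+\eta$ for $a=1,2$. On the other hand, $v_a$ is within $\eta$ of $y_a$ when free and within $\eta$ of zero when pinned. Thus $|v_a-\min(y_a,0)|\le2\delta$. Substitution into $u_{j+1}$ gives $|u_{j+1}-f(u_j)|\le24\delta<1/4$.

*Part 2.* Lemma 8 gives $u_1\in[-10,5/2]$, and $f$ maps this interval into $[-8,2]$. By part 1 and induction, $u_1,\dots,u_j$ all lie in $[-10,5/2]$.

*Part 3.* Let $a\in\{1,2\}$. If $g_a^{k-1}=v_a^{k-1}>\eta$, then $v_a$ is pinned at step $k$, so $|g_a^k|\le\eta$. If $g_{a+2}^{k-1}=v_a^{k-1}-y_a^{k-1}>\eta$, then (16) forces $dv_a^{k-1}<0$, and hence $v_a^{k-1}<0$. In this case $v_a$ is free at step $k$, so $|g_{a+2}^k|\le\eta$.

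Now consider the terms $p_a-g_a+\delta$ in the last equation of (10) at step $k$. If $p_a$ is free, its term has modulus at most $\eta$. If $p_a$ is pinned, then $p_a^{k-1}\ge0$, and so $g_a^{k-1}\ge\delta-\eta>\eta$. Both $|g_a^k|$ and $|p_a^k|$ are then at most $\eta$, and the term is within $2\eta$ of $\delta$. The total error in (5) is at most $(3/\delta)\,8\eta+\eta=2401\eta\le\eta_*$. ∎

Call a run *successful* if its last iterate satisfies at least one of the following conditions:

**(S1)** $x^K=x_{\lambda(K)}$ and $\|[x^K]_+\|\le1/4$;

**(S2)** $\|x^K-x^*\|\le\tau^n$.

The stopping test of [1] requires a repeated sign pattern and a small constraint violation. It therefore implies (S1) for every tolerance up to $1/4$.

**Lemma 10.** *At the last step of a successful run with $b\in\mathcal B$, we have $t\le1/4$, no level has an alarm, and $|(w_j)_1+\frac12|\le\frac15$ for all $j$.*

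*Proof.* Consider $x_\lambda$ with $\nu\ge\bar\nu$. The constant sequence $x_\lambda,x_\lambda,\dots$ is a run, and its steps are stiff because $t>0$.

Suppose that level $j$ is regular in this run. Lemma 9(3) excludes $g_{ja}>\eta$. By (16), each detector is then negative, hence free, and $p_{ja}\le2\eta-\delta\le-\delta/2$. So the level has no alarm, and $s=0$. By Lemma 9(2) and induction, this applies to every level. Together with Lemma 3(3), it gives

$$p_{ja}\le-\delta/2,\qquad |(w_j)_1+\tfrac12|\le\tfrac1{10}\qquad\text{for all }j,a.\tag{17}$$

Under (S1) we have $t\le1/4$, since $t$ is the first component of $x^K$. The last step is then stiff by Lemma 8, and (17) applies.

For (S2), let $\lambda\to\infty$. By Lemma 2, the vector $\xi^*=E^{-1}x^*$ satisfies (17) and has $t^*=0$. Condition (S2) gives $\|\xi^K-\xi^*\|_\infty\le\tau^{n-7m}\le\delta/4$, and the assertions follow. ∎

### 4.3. The Lower Bound

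**Theorem 11.** *Let $\ell=1$, $m\ge1$, and $n=9m+1$. The matrix $A$ in (11) is rational and symmetric, satisfies (A1), and has bandwidth and condition number bounded independently of $m$. Let $b$ belong to the open set $\mathcal B$. Then every successful run with $\lambda(1)\le1000$, or with $x^0<0$, has more than $2^m$ steps. The later parameters $\lambda(2),\lambda(3),\dots$ may be arbitrary nonnegative numbers.*

*Proof.* The statements about $A$ follow from (11) and Lemma 8.

Under either starting condition, the first step is not stiff. Let $k_0$ be the last step that is not stiff. By Lemmas 8 and 10, $k_0<K$. We examine the steps $k_0+1,\dots,K$.

*No alarm occurs at these steps.* Suppose otherwise. Let $j$ be the smallest level that has an alarm at one of them, say at step $k$. By Lemma 9(2), level $j$ is regular at all these steps. By Lemma 10, $k<K$.

Lemma 9(3) shows that $w_j$ satisfies (5) at each of the steps $k+1,\dots,K$, with $s=0$ or $s\ge3$. At step $k+1$ a detector is pinned, so $s\ge3$. By Lemma 3(1), Lemma 3(2), and induction, all patterns of $w_j^{k+1},\dots,w_j^K$ are trapped.

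At step $K$, therefore, either $s\ge3$, or $s=0$ and the pattern used is trapped. In both cases $|(w_j^K)_1+\frac12|\ge\frac13$. This contradicts Lemma 10. Hence every level is regular and has no alarm at steps $k_0+1,\dots,K$.

Call $u_j$ *low* if $u_j\le-0.9$ and *high* if $u_j\ge0.9$.

*The signal $u_1$ passes from low to high.* At step $k_0$ we have $t\ge0.98$, so $y_{11}\ge0.9$. Since $\|r_1\|_\infty\le\eta$ and $1+\nu>0$, it follows that $v_{11}^{k_0}>0$. Thus $v_{11}$ is pinned at step $k_0+1$. At that step, Lemma 9(1) gives

$$-u_1-1=y_{11}\ge v_{11}-\delta-\eta\ge-2\delta,$$

so $u_1$ is low. At step $K$ it is high, because $t\le1/4$.

*Each passage of $u_j$ forces two passages of $u_{j+1}$.* Suppose that $u_j$ is low at one of two steps $k_1<k_2$ in our range and high at the other. By (16), $v_{j2}$ is positive when $u_j$ is low and negative when $u_j$ is high.

If $u_j$ is low at $k_1$, let $k$ be the first later step with $v_{j2}\le0$. This variable is pinned at step $k$. By (16), $y_{j2}\le\eta$, and by Lemma 9(1), $y_{j2}\ge-\delta-2\eta$.

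If $u_j$ is high at $k_1$, let $k$ be the first later step with $v_{j2}\ge0$. This variable is free at step $k$. Hence $|y_{j2}-v_{j2}|\le\eta$, while $0\le v_{j2}\le\delta+\eta$.

In both cases $|u_j^k|\le2\delta$, so $k_1<k<k_2$. By Lemma 9(1),

$$u_{j+1}^k\ge2-8\delta-\tfrac14>0.9.$$

At steps $k_1$ and $k_2$ we have $f(u_j)\le-1.6$, and so $u_{j+1}\le-1.35$. Thus $u_{j+1}$ is low, high, and low at the steps $k_1$, $k$, and $k_2$.

By induction on $j$, there are $2^{j-1}+1$ steps at which $u_j$ is alternately low and high. Taking $j=m+1$ gives $K>2^m$. ∎

**Remark 12.** Some starting condition is needed, since a run could otherwise begin at $x_\lambda$ with $\lambda$ large. By Corollary 7, successful runs with $\lambda(1)=2$ exist for almost every $b\in\mathcal B$. The shortest of them has length between $2^{(n-1)/9}$ and $2^n+1$. In comparison, the projected gradient method started at zero attains (S2) in $O(n)$ iterations, because the spectrum of $M$ lies in a fixed positive interval and $\|b\|$ is bounded.

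## 5. Examples

The first example shows that the exponent in Theorem 6 is sharp. The second shows that the theorem does not extend to $\ell>1$.

**Example 1.** Let $\ell=1$, $n=4$, and

$$A=200\begin{pmatrix}200&0\\-3e_1&H\end{pmatrix}-I,\qquad b=200\begin{pmatrix}c_0\\c\end{pmatrix},$$

where $(c_0,c)$ is uniform on $[1,2]\times[-1,1]^3$. Assumption (A1) follows from $3|t|\,\|w\|\le117t^2+\|w\|^2/52$.

*For every $\lambda_0\ge2$ there is $\alpha>0$ such that, for $1<\mu\le2$, Algorithm 4 has a nonterminating stage with probability at least $\alpha(\mu-1)^2$.*

To prove this, fix $c_0$ and put

$$\nu_k=\frac{\lambda_k-2}{200},\qquad t_k=\frac{c_0}{200+\nu_k},\qquad\Delta_k=t_k-t_{k+1}.$$

At parameter $\lambda_k$, the first component of every computed iterate is $t_k$. The remaining block has right-hand side $c+3t_ke_1$.

The linear form $\psi(y)=(2y_2-y_1)/3$ satisfies $\psi(q)=0$ and $\psi(-3e_1)=1$. Let

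$$\Omega_k=\{-3t_{k+1}e_1+\Delta_k(q+r):\ \|r\|_\infty\le\eta_*,\ \psi(r)\ge0\}.$$

This set lies in $[-1,1]^3$ and has volume $4\eta_*^3\Delta_k^3$. The sets $\Omega_k$ are disjoint, because $\psi(\Omega_k)\subseteq[t_{k+1},t_k)$.

Let $c\in\Omega_k$ and $\nu_k\ge\nu_*$. At $\lambda_k$ the block has right-hand side $\Delta_k(q+3e_1+r)$, so its solution has a trapped pattern by Lemma 3(1). At $\lambda_{k+1}$ the right-hand side is $\Delta_k(q+r)$. By Lemma 3(2) and 3(3), stage $k$ never ends if it is reached.

Put $\bar\lambda=\max(\lambda_0,2+200\nu_*)$. At least $\lfloor\log2/\log\mu\rfloor$ indices satisfy $\lambda_k\in[\bar\lambda,2\bar\lambda]$. For each of them, $\Delta_k/(\mu-1)$ is bounded below by a positive constant depending only on $\lambda_0$. Adding the volumes proves the claim.

**Example 2.** Let $\ell>1$, $\omega=1/\ell$, and $\Gamma\ge8(1+6\ell)/(1-\omega)$. Take

$$A=\begin{pmatrix}\Gamma-1&0\\2&3\end{pmatrix},\qquad \Gamma<b_1<2\Gamma,\qquad \tfrac12<b_2<1.$$

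Assumption (A1) holds with $\gamma=2$. At a zero component we use the left slope, which is the only finite one-sided slope. In stagewise continuation, each Newton iteration for (2) starts from the solution of the preceding equation.

*If $\lambda_0\le\Gamma/2$, no sequence of stages, each converging to the solution of its equation, leads from $x_{\lambda_0}$ to a point with $\|[x]_+\|\le1/4$.*

Let $\bar x=x_\lambda$. Then $0<\bar x_1<3$, and $\bar x_2>0$ holds exactly when $\bar x_1<b_2/2$. In that case

$$\lambda\ge\lambda\bar x_1^{\,\omega}=b_1-(\Gamma-2)\bar x_1>\Gamma/2.$$

Thus the second component is nonpositive at $\lambda_0$, and it is positive at every solution with violation at most $1/4$. It suffices to show that a stage fails if it starts with $0<x_1^0<3$ and $x_2^0\le0$ and has $\bar x_2>0$.

If $x_1\le0$, the next first component is $b_1/\Gamma\in(1,2)$. If $x_1>0$, it is

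$$\frac{b_1-(1-\omega)\lambda x_1^\omega}{\Gamma-2+\omega\lambda x_1^{\omega-1}}\in[-(\ell-1)x_1,\ \bar x_1],$$

where the upper bound follows from concavity. Hence $x_1^i\in[-3\ell,3]$ for all $i$, and $r^i:=b_2-2x_1^i\le1+6\ell$.

Suppose that $x_2^{i-1}\le0<x_2^i$, and put $y=x_2^i=r^i/4$. Then $x_1^i<1/2$, which forces $x_1^{i-1}>0$ and therefore $x_1^i\le\bar x_1$. It follows that $x_1^{i+1}\ge x_1^i$, and so

$$r^{i+1}\le4y\le4(1+6\ell)y^\omega<(1-\omega)\lambda y^\omega.$$

The next Newton equation reads

$$(2+\omega\lambda y^{\omega-1})\,x_2^{i+1}=r^{i+1}-(1-\omega)\lambda y^\omega<0.$$

Two consecutive iterates therefore never both have a positive second component, and the stage cannot converge to $\bar x$.

## 6. Conclusion

Under (A1) and for $\ell=1$, slow continuation from $\lambda=2$ globalizes the full-step generalized Newton method for almost every right-hand side. In the random model of Theorem 6, the failure probability is $O((\mu-1)^2)$, and this order is attained. No rule for updating the penalty parameter from a moderate initial value gives a polynomial worst-case bound, even for banded symmetric matrices of bounded condition number. For $\ell>1$, stagewise continuation can fail for every such rule.

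The negative results concern full steps and do not cover methods with a line search. We have not optimized the constants. In particular, the exact base of the exponential, which lies between $2^{1/9}$ and $2$, is not determined here.
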